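# The Optimal Rate of Social Learning with Reliable Homogeneous Pooling on Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nodes of a network receive independent observations with bounded likelihood ratios. Each node updates its belief by Bayes' rule and then pools the beliefs of at most $\Delta\ge2$ nodes. Under geometric pooling, the belief in a false hypothesis decays at a rate equal to an average of the local Kullback–Leibler divergences. We determine how far this rate can be raised by changing the pooling step and the network. We allow all monotone homogeneous means, varying with node and time, and require that the rule learn the truth in every identifiable model. For any finite list of local models, the supremum of the slowest node's rate is**
$$\min_{1<\alpha\le2}\Big\{\max_f D_\alpha^f+\frac{2-\alpha}{\alpha-1}\log\Delta\Big\},$$
**where $D_\alpha^f$ is the Rényi divergence of local model $f$. In particular, no such rule exceeds the largest local divergence of order two, however large the network. Harmonic pooling on explicit directed networks with at most $n$ nodes comes within $O(1/\log^2 n)$ of the supremum. When the minimum is attained below $\alpha=2$, this order of the gap cannot be improved. The supremum always exceeds the largest local Kullback–Leibler divergence, and the ratio is unbounded already for $\Delta=2$.**

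## I. Introduction

How quickly can a group become certain, if it must never become certain of something false? People who defer to their most confident friend make up their minds quickly, but they also amplify lucky streaks of misleading evidence. People who average their friends' opinions are safer and slower. The designer of a sensor network faces the same choice when fixing a fusion rule before the sensors' statistics are known. This paper finds the best speed that is compatible with safety, for a broad class of ways to merge opinions.

Lalitha, Sarwate and Javidi [1], building on Jadbabaie et al. [3], proposed a local Bayesian update followed by an average of log-beliefs. The belief in a false hypothesis $\theta$ then decays at the rate
$$K(\theta^*,\theta)=\sum_i v_i\,D\big(f_i(\cdot;\theta^*)\,\|\,f_i(\cdot;\theta)\big),\tag{1}$$
where $\theta^*$ is the truth and $\mathbf v$ is the stationary distribution of the weight matrix. We quote the exact rate from the journal version [2]; see also [4]. The authors of [1] asked for the optimal exponent and for a converse in terms of the local divergences.

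We answer both questions for rules that keep their two-step structure and replace the geometric mean by any monotone homogeneous mean. We call a rule *reliable* if it learns the truth in every identifiable model. Our converse turns excess speed into error: if a rule is too fast on one model, we construct a second model on which, with positive probability, it converges to a false hypothesis. A matching construction shows that the resulting bound is the exact supremum over networks of a given degree.

Kayaalp et al. [5] showed that arithmetic pooling is no faster than geometric pooling. Mitra et al. [6] used a second belief vector and a minimum rule to guarantee the largest local Kullback–Leibler (KL) divergence as the rate. Molavi et al. [7] studied homogeneous rules and gave a curvature condition for learning that covers the harmonic mean. Oukaci et al. [8] treat heterogeneous and time-varying rules, and recover the rate of [6] for some instances of harmonic pooling. Our optimal rate is strictly larger than that rate. We know of no earlier converse that covers all reliable rules of this class.

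Scala et al. [9] observed that any decay rate can be manufactured by raising beliefs to a power, so some restriction on the rule is necessary. Ours is that the Bayesian step is exact and the pooling step is a mean. Other limits on social learning concern different quantities. Carpentiero et al. [10] bound the error probability of unrestricted protocols, and Huang et al. [11] bound the speed of rational agents who observe actions.

The formula that we obtain is familiar in statistical physics. For one local model it is the free energy of a directed polymer on a tree [12], [13], which Cook and Derrida [14] related to products of sparse random matrices. The correction $1/\log^2n$ is of the Brunet–Derrida type [15], [16], and we borrow from that literature the idea of counting paths confined to a strip. The new point is that this quantity limits *every* reliable pooling rule.

*Notation:* Logarithms are natural and $[n]=\{1,\dots,n\}$. The KL divergence is $D$. The Rényi divergence of order $\alpha>1$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_P[(dP/dQ)^{\alpha-1}]$. Vector inequalities are coordinatewise.

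## II. Problem Statement

There are $n\ge2$ nodes and a finite set $\Theta$ of $M\ge2$ hypotheses. A *local model* is a family of densities $f=\{f(\cdot;\theta):\theta\in\Theta\}$. Node $i$ knows its own local model $f_i$ and starts with the uniform belief $q_i^{(0)}$.

### A. Bayesian updating with a general pooling step

A *mean* is a function $\psi:(0,\infty)^d\to(0,\infty)$ that is nondecreasing in each argument and satisfies $\psi(cx)=c\psi(x)$ for $c>0$ and $\psi(1,\dots,1)=1$. Examples include weighted power means, the minimum, the maximum, medians and trimmed means. Every mean lies between its smallest and largest arguments.

A *pooling rule of degree $\Delta$* specifies, for every node $i$ and time $t$, a nonempty set $\mathcal N_t(i)\subseteq[n]$ of at most $\Delta$ nodes and a mean $\psi_{i,t}$. The set may or may not contain $i$. Thus the rule includes the network, which may change with time. At time $t=1,2,\dots$:

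1) Node $i$ observes $X_i^{(t)}\sim f_i(\cdot;\theta^*)$.
2) It forms the posterior $b_i^{(t)}(\theta)\propto f_i(X_i^{(t)};\theta)\,q_i^{(t-1)}(\theta)$.
3) It collects the posteriors of $\mathcal N_t(i)$ and sets
$$q_i^{(t)}(\theta)=\frac{\psi_{i,t}\big((b_j^{(t)}(\theta))_{j\in\mathcal N_t(i)}\big)}{\sum_{\theta'}\psi_{i,t}\big((b_j^{(t)}(\theta'))_{j\in\mathcal N_t(i)}\big)}.\tag{2}$$

For a stochastic matrix $W$, the rule of [1] uses $\psi_i(x)=\prod_jx_j^{W_{ij}}$. *Harmonic pooling* uses $\psi_i(x)=(\sum_jW_{ij}/x_j)^{-1}$. The *rate* of a rule is that of its slowest node:
$$\rho(\theta^*,\theta)=\min_i\liminf_{t\to\infty}-\frac1t\log q_i^{(t)}(\theta).$$

### B. Mathematical Assumptions

**Assumption 1.** *Given $\theta^*$, the observations are independent across nodes and times.*

**Assumption 2.** *There is $B<\infty$ such that $f_i(x;\theta)\le Bf_i(x;\theta')$ for all $i,x,\theta,\theta'$.*

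**Assumption 3.** *For every $\theta\ne\theta'$, the distributions $f_i(\cdot;\theta)$ and $f_i(\cdot;\theta')$ differ for some $i$.*

The last two assumptions are those of [1]. Connectivity is replaced by the following requirement.

**Definition 1.** *A pooling rule is* reliable *if, for every finite $\Theta$, every model satisfying Assumptions 1–3 and every $\theta^*$, we have $q_i^{(t)}(\theta^*)\to1$ almost surely for all $i$.*

We fix a finite list $\mathcal F$ of local models with bounded likelihood ratios, such that each pair of hypotheses is distinguished by some member. A network may use each member any number of times. For $\Delta\ge2$ define
$$R_\Delta(\theta^*,\theta)=\min_{1<\alpha\le2}\Big\{\max_{f\in\mathcal F}D_\alpha\big(f(\cdot;\theta^*)\|f(\cdot;\theta)\big)+\frac{2-\alpha}{\alpha-1}\log\Delta\Big\}.\tag{3}$$
The minimum exists because the expression is continuous and diverges as $\alpha\downarrow1$.

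## III. Analysis

**Theorem 1.** *Let $\Delta\ge2$, let the $n$ nodes have local models from $\mathcal F$, and let Assumptions 1–3 hold. Every reliable pooling rule of degree $\Delta$ satisfies, for all $\theta\ne\theta^*$,*
$$\rho(\theta^*,\theta)\le R_\Delta(\theta^*,\theta)\quad a.s.$$
*If the minimum in (3) is attained at some $\alpha<2$, then*
$$\rho(\theta^*,\theta)\le R_\Delta(\theta^*,\theta)-\frac{c}{\log^2n}\quad a.s.,$$
*where $c>0$ depends only on $\mathcal F$ and $\Delta$.*

**Theorem 2.** *For every $\mathcal F$ and $\Delta\ge2$ there is a constant $C$ such that the following holds for all large $n$. There are an irreducible doubly stochastic matrix $W$ on at most $n$ nodes, with $\Delta$ nonzero entries per row, and an assignment of models from $\mathcal F$ satisfying Assumption 3, for which harmonic pooling is reliable and, under Assumption 1,*
$$\rho(\theta^*,\theta)\ge R_\Delta(\theta^*,\theta)-\frac{C}{\log^2n}\quad a.s.$$
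*The same network works for all $\theta^*$ and all $\theta\neq\theta^*$.*

Hence $R_\Delta$ is the supremum of the rate over all reliable rules of degree $\Delta$. When the minimum in (3) is attained below $2$, the smallest network that comes within $\epsilon$ of it has between $\exp(c'\epsilon^{-1/2})$ and $\exp(C'\epsilon^{-1/2})$ nodes, for small $\epsilon$ and positive constants $c',C'$.

For the proofs, fix $(\theta^*,\theta)$ and put
$$\ell_j(t)=\log\frac{f_j(X_j^{(t)};\theta^*)}{f_j(X_j^{(t)};\theta)}.$$
For a node with model $f$, let $\kappa_f(\beta)=\log\mathbb Ee^{\beta\ell}$, and let $\kappa=\max_{f\in\mathcal F}\kappa_f$. Since $\kappa_f(\beta)=\beta D_{1+\beta}$, the substitution $\alpha=1+\beta$ gives
$$R_\Delta=\min_{0<\beta\le1}\Big\{\frac{\kappa(\beta)+\log\Delta}{\beta}-\log\Delta\Big\}.\tag{4}$$
The *tilted law* of $\ell$ is its law reweighted by $e^{\beta\ell-\kappa_f(\beta)}$. Its mean is $\kappa_f'(\beta)$. If $f$ does not distinguish the pair, then $\ell=0$. Otherwise $\ell$ is nonconstant, because $\mathbb Ee^{-\ell}=1$. In that case $\kappa_f(\beta)>0$ and the tilted variance is positive.

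### A. The dynamics near certainty

Define $\Psi_t:\mathbb R^n\to\mathbb R^n$ by
$$\Psi_{t,i}(x)=-\log\psi_{i,t}\big((e^{-x_j})_{j\in\mathcal N_t(i)}\big).$$
This map is monotone and commutes with adding a constant to all coordinates. As in [17], it follows that
$$\Psi_{t,i}(x)-\Psi_{t,i}(x')\le\max_{j\in\mathcal N_t(i)}(x_j-x_j').\tag{5}$$
In particular, $\Psi_t$ is nonexpansive in the supremum norm. For a sequence $u$ of vectors in $\mathbb R^n$, define
$$z^u(0)=0,\qquad z^u(t)=\Psi_t\big(z^u(t-1)+u(t)\big).$$

The next lemma says that this recursion describes the beliefs whenever the nodes are nearly certain of a common hypothesis, whether or not it is true.

**Lemma 1.** *Let $\theta^\circ\ne\theta$ be any two hypotheses. Put*
$$x_i(t)=-\log q_i^{(t)}(\theta),\quad u_j(t)=\log\frac{f_j(X_j^{(t)};\theta^\circ)}{f_j(X_j^{(t)};\theta)},\quad \delta_t=\max_i\big(1-q_i^{(t)}(\theta^\circ)\big).$$
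*There is $C_0=C_0(B,M)$ such that, whenever $\delta_{t-1}\le1/2$,*
$$\big\|x(t)-\Psi_t(x(t-1)+u(t))\big\|_\infty\le C_0\delta_{t-1}.\tag{6}$$
*Consequently, every reliable rule satisfies*
$$\rho(\theta^*,\theta)=\liminf_{t\to\infty}\frac1t\min_iz_i^\ell(t)\quad a.s.\tag{7}$$

*Proof:* Write $\delta=\delta_{t-1}$ and
$$\xi_j=\sum_{\theta'}q_j^{(t-1)}(\theta')\frac{f_j(X_j^{(t)};\theta')}{f_j(X_j^{(t)};\theta^\circ)}\in[1-\delta,\,1+B\delta].$$
Bayes' rule gives $-\log b_j^{(t)}(\theta)=x_j(t-1)+u_j(t)+\log\xi_j$. It also gives $b_j^{(t)}(\theta^\circ)\ge(1-\delta)/(1+B\delta)$, and $b_j^{(t)}(\theta')\le2B\delta$ for $\theta'\ne\theta^\circ$. The denominator in (2) therefore lies between $(1-\delta)/(1+B\delta)$ and $1+2MB\delta$. Its logarithm and each $\log\xi_j$ are $O(\delta)$, so (5) gives (6).

For a reliable rule take $\theta^\circ=\theta^*$. Then $\delta_t\to0$ almost surely. By (5) and (6), $\|x(t)-z^\ell(t)\|_\infty=o(t)$, which proves (7). ∎

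### B. The converse

**Lemma 2.** *Let the rule be reliable. Let the variables $u_j(t)$ be bounded, mutually independent and identically distributed in $t$, with $\mathbb Ee^{u_j(t)}\le1$. Then*
$$\liminf_{t\to\infty}\frac1t\min_iz_i^u(t)\le0\quad a.s.$$

*Proof:* Suppose not. Then there are $\epsilon>0$ and $L<\infty$ such that, with positive probability, $\min_iz_i^u(t)\ge2\epsilon t-L$ for all $t$.

Fix $a>0$ larger than every value of $u$. Using independent coins, set $\tilde u_j(t)=a$ with probability $p_j$, and $\tilde u_j(t)=u_j(t)-\epsilon$ otherwise. Since $\mathbb Ee^{u_j-\epsilon}<1<e^a$, we can choose $p_j\in(0,1)$ so that $\mathbb Ee^{\tilde u_j}=1$. Because $\tilde u\ge u-\epsilon$, the event
$$\mathcal A=\{\min_iz_i^{\tilde u}(t)\ge\epsilon t-L\text{ for all }t\}$$
has positive probability. Raising inputs to $a$ preserves $\mathcal A$. By independence, for each $T$ the event
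$$\mathcal A_T=\mathcal A\cap\{\tilde u_j(t)=a\text{ for all }j\text{ and all }t\le T\}$$
also has positive probability.

Now construct a model with hypotheses $\{0,1\}$. Under hypothesis $0$, node $j$ observes $\tilde u_j(t)$. Under hypothesis $1$, the law of its observation $y$ is reweighted by $e^y$. This model satisfies Assumptions 1–3. Let $0$ be true, and apply Lemma 1 with $\theta^\circ=1$ and $\theta=0$. The input in (6) is then $\tilde u$, and $\delta_t=\exp(-\min_ix_i(t))$.

Put $C_1=1+C_0/(1-e^{-a})$. Choose $T$ so large that
$$\sum_{s>T}e^{L+C_1-\epsilon s}\le\min\{1/2,\,1/C_0\}.$$
Work on $\mathcal A_T$. Monotonicity and homogeneity show that pooling preserves any common lower bound on the odds $b_j(1)/b_j(0)$. Hence $\delta_s\le1/(1+e^{as})$ for $0\le s\le T$.

We claim that $x(t)\ge z^{\tilde u}(t)-C_1$ for all $t$. This holds at $t=0$, since $x(0)\ge0$. If it holds at all times before $t$, then $\delta_s\le e^{L+C_1-\epsilon s}$ for $T<s<t$. Thus $\delta_s\le1/2$ for all $s<t$, and $C_0\sum_{s<t}\delta_s\le C_1$. Adding up the errors in (6) by means of (5) proves the claim at time $t$.

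It follows that $q_i^{(t)}(0)\to0$ on $\mathcal A_T$, contradicting reliability. ∎

A *chain* on the time interval $[s,t]$ is a sequence of nodes $(j_s,\dots,j_t)$ with $j_r\in\mathcal N_r(j_{r+1})$ for $s\le r<t$. There are at most $n\Delta^{t-s}$ such chains.

*Proof of Theorem 1:* Let $\beta$ attain the minimum in (4), choosing $\beta<1$ if possible. Put $u_j(t)=\beta\ell_j(t)-\kappa(\beta)$. Then $\mathbb Ee^{u_j(t)}\le1$, so Lemma 2 applies to $u$. Iterating (5) gives
$$z_i^\ell(t)\le z_i^u(t)+t\kappa(\beta)+(1-\beta)\max_{\text{chains on }[1,t]}\sum_{r=1}^t\ell_{j_r}(r).$$
Lemma 5 in the Appendix bounds the last maximum. Together with (7) and Lemma 2, it yields
$$\rho\le\kappa(\beta)+\frac{1-\beta}{\beta}\Big(\kappa(\beta)+\log\Delta-\frac{c_0}{\log^2n}\Big)=R_\Delta-\frac{1-\beta}{\beta}\cdot\frac{c_0}{\log^2n}$$
almost surely. Both assertions follow. ∎

### C. Harmonic pooling

Learning under harmonic pooling goes back to [7]. We include a short proof that covers the periodic networks used below. Its starting point is the principle behind the averaging of e-values [18]: an arithmetic average preserves a bound on expectations.

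**Lemma 3.** *For every irreducible stochastic $W$, harmonic pooling is reliable and has $\rho\ge K$ almost surely. Moreover,*
$$P\big(q_i^{(t)}(\theta^*)\le\epsilon\text{ for some }t\big)\le\epsilon M/v_i.\tag{8}$$

*Proof:* Let $H_i(\theta)\le G_i(\theta)\le A_i(\theta)$ be the harmonic, geometric and arithmetic means of the numbers $b_j^{(t)}(\theta)$ with weights $W_{ij}$. Put
$$e_i(t)=A_i(\theta^*)/H_i(\theta^*)-1\ge0.$$
Since $\sum_\theta A_i(\theta)=1$, we have $\sum_\theta H_i(\theta)\le1-A_i(\theta^*)+H_i(\theta^*)$. Dividing by $H_i(\theta^*)$ gives
$$\frac1{q_i^{(t)}(\theta^*)}\le\sum_j\frac{W_{ij}}{b_j^{(t)}(\theta^*)}-e_i(t).$$
Given the past, $1/b_j^{(t)}(\theta^*)$ has expectation $1/q_j^{(t-1)}(\theta^*)$. As $\mathbf vW=\mathbf v$, the process
$$\sum_i\frac{v_i}{q_i^{(t)}(\theta^*)}+\sum_{s\le t}\sum_iv_ie_i(s)$$
is a nonnegative supermartingale with initial value $M$. The maximal inequality gives (8). Since all $v_i>0$, we also obtain $\sum_s\|e(s)\|_\infty<\infty$ almost surely.

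Let $\lambda_i(t)=\log\big(q_i^{(t)}(\theta^*)/q_i^{(t)}(\theta)\big)$. From $H_i(\theta)\le G_i(\theta)$ and $\log(G_i(\theta^*)/H_i(\theta^*))\le e_i(t)$, we get
$$\lambda(t)\ge W\big(\lambda(t-1)+\ell(t)\big)-e(t).$$
Therefore
$$\lambda_i(t)\ge\sum_{s=1}^t\big(W^{t-s+1}\ell(s)\big)_i-\sum_{s\ge1}\|e(s)\|_\infty.$$
The first sum has independent bounded terms. Its mean is $tK+o(t)$, by Cesàro convergence of the powers of $W$. Hoeffding's inequality and the Borel–Cantelli lemma give $\liminf\lambda_i(t)/t\ge K$ almost surely. Assumption 3 makes $K$ positive for every false hypothesis, which proves the lemma. ∎

For harmonic pooling, $z^\ell_i(t)=\log Z_i(t)$, where
$$Z(0)=\mathbf 1,\qquad Z(t)=W\operatorname{diag}(e^{\ell(t)})\,Z(t-1).$$
For a set $V$ of nodes, let $Z^V$ obey the same recursion with all matrices restricted to $V$. The following superadditivity argument is analogous to one used for arithmetic pooling in [5].

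**Lemma 4.** *Let $W$ be irreducible, and suppose that each $i\in V$ has $W_{ij}>0$ for some $j\in V$. For every $T\geq1$, harmonic pooling satisfies*
$$\rho\ge\frac1T\min_{i\in V}\mathbb E\log Z_i^V(T)\quad a.s.$$

*Proof:* Call the minimum $\mu$. Write $Z^V(t+T)=\Pi Z^V(t)$. The matrix $\Pi$ is independent of $Z^V(t)$, and its row sums are distributed as $Z^V(T)$. With $\pi_{ij}=\Pi_{ij}/\sum_{j'}\Pi_{ij'}$, concavity gives
$$\log Z_i^V(t+T)\ge\log\sum_j\Pi_{ij}+\sum_j\pi_{ij}\log Z_j^V(t).$$
By induction, $\mathbb E\log Z_i^V(rT)\ge r\mu$ for all $i\in V$.

Changing one vector $\ell(s)$ changes $\log Z_i^V(t)$ by at most $2\log B$. McDiarmid's inequality and Borel–Cantelli thus give $\log Z_i^V(rT)\ge r\mu-o(r)$ almost surely.

Finally, choose $r$ with $n\le t-rT<n+T$. From every node there is a walk of length $t-rT$, along positive entries of $W$, that ends in $V$. Hence $\min_iZ_i(t)\ge c'\min_{j\in V}Z_j^V(rT)$ for some $c'>0$ independent of $t$. Now apply Lemma 3 and (7). ∎

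### D. The construction

*Proof of Theorem 2:* Implied constants depend only on $\mathcal F$ and $\Delta$.

*Step 1: choosing two models.* Fix a pair $(\theta^*,\theta)$ and a minimizer $\beta$ in (4). Write $\kappa=\kappa(\beta)$, and call $f$ *active* if $\kappa_f(\beta)=\kappa$. Active models distinguish the pair, since $\kappa>0$. Put
$$h_f=\beta\kappa_f'(\beta)-\kappa_f(\beta).$$
The derivative of $(\kappa_f(\beta)+\log\Delta)/\beta$ is $(h_f-\log\Delta)/\beta^2$. The left derivative of the objective in (4) is nonpositive at $\beta$, so some active $f$ has $h_f\le\log\Delta$. If $\beta<1$, the right derivative is nonnegative, so some active $g$ has $h_g\ge\log\Delta$. If $\beta=1$, take $g=f$.

We can therefore choose $p\in[0,1]$ such that $\bar\mu=p\kappa_f'(\beta)+(1-p)\kappa_g'(\beta)$ satisfies
$$\beta\bar\mu-\kappa\le\log\Delta,\tag{9}$$
with equality if $\beta<1$. In both cases,
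$$R_\Delta=\kappa+(1-\beta)\bar\mu.\tag{10}$$

*Step 2: the network.* Let $k$ be large, $N=\Delta^k$ and $m=\lfloor\eta k^3\rfloor$, where the small constant $\eta>0$ is chosen in Step 3. For each ordered pair of distinct hypotheses, form a *block* with nodes
$$(r,x)\in\mathbb Z_m\times\{0,\dots,\Delta-1\}^k.$$
Node $(r,x_1\dots x_k)$ gives weight $1/\Delta$ to each of the nodes $(r+1,x_2\dots x_ka)$, $0\le a<\Delta$. All nodes in layer $r\in\{0,\dots,m-1\}$ use model $f$ if $\lfloor(r+1)p\rfloor>\lfloor rp\rfloor$, and model $g$ otherwise. Among any $l\le m$ cyclically consecutive layers, the number assigned $f$ is within $2$ of $pl$.

Arrange the blocks in a cycle. In each block, redirect the link from $(0,0^k)$ to $(1,0^k)$ so that it ends at node $(1,0^k)$ of the next block. The resulting matrix $W$ is doubly stochastic.

Walks within a block correspond to words. For $s\ge k+1$, the word $x1^{s-k}y$ gives a walk of length $s$ from $(r,x)$ to $(r+s,y)$. This walk avoids the redirected link, because the word has no $k+1$ consecutive zeros. So every block remains strongly connected, and $W$ is irreducible. Each pair of hypotheses is distinguished in its own block, and Lemma 3 gives reliability.

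*Step 3: a second moment estimate.* Consider the block $V$ of the pair $(\theta^*,\theta)$ and fix a starting layer. A uniformly random word $\omega$ of length $k+m-1$ describes a sequence of nodes $\omega_1,\dots,\omega_m$ in successive layers, where $\omega_s$ is given by letters $s,\dots,s+k-1$. Call $\omega$ *allowed* if it avoids the redirected link. This has probability at least $1-\Delta^{-k-1}\ge1/2$.

Let $\ell_s(\omega)=\ell_{\omega_s}(m+1-s)$. Its tilted mean $\mu_s$ depends only on the layer. Put $w=\frac18\log N$, and call $\omega$ *good* if
$$\Big|\sum_{r\le s}(\ell_r(\omega)-\mu_r)\Big|\le w\quad\text{for all }s\le m.$$
Define
$$Y_\omega=\mathbf 1\{\omega\text{ allowed and good}\}\exp\sum_{s=1}^m\big(\beta\ell_s(\omega)-\kappa\big),$$
and let $Y$ be the average of $Y_\omega$ over all words.

For an allowed word, $\mathbb EY_\omega$ is the probability of being good under the tilted laws. By Lemma 6 in the Appendix, this is at least $\exp(-c_1(1+m/w^2))$. Since $m/w^2=O(\eta k)$, we can fix $\eta$ so that, for every pair and all large $k$,
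$$\mathbb EY\ge N^{-1/8}.\tag{11}$$

For two words, let $I=\{s:\omega_s=\omega_s'\}$. If $I$ is empty, then $Y_\omega$ and $Y_{\omega'}$ are independent. Otherwise, let $I$ consist of maximal intervals of lengths $l_1,\dots,l_d$. If $\omega'$ is good, then (9) and the spacing of the layers show that the sum of $\beta\ell_s(\omega')-\kappa$ over the $j$th interval is at most $l_j\log\Delta+2w+O(1)$. The exponential factors of $Y_{\omega'}$ outside $I$ are independent of $Y_\omega$ and have mean one. Since $\mathbb EY_\omega\le1$,
$$\mathbb E[Y_\omega Y_{\omega'}]\le\prod_{j=1}^d\Delta^{l_j}e^{2w+O(1)}.$$

The $j$th interval forces the two words to agree in $k+l_j-1$ consecutive letters. These stretches of letters are disjoint, since two overlapping stretches would merge their intervals. Two independent uniform words therefore produce the given set $I$ with probability at most $\prod_j\Delta^{-(k+l_j-1)}$. There are at most $m^{2d}$ sets with $d$ intervals, so
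$$\operatorname{Var}Y\le\sum_{d\ge1}\big(m^2N^{-1}e^{2w+O(1)}\big)^d=O(m^2N^{-3/4}).$$
By (11) and Chebyshev's inequality,
$$P\big(Y<\tfrac12N^{-1/8}\big)=O(m^2N^{-1/2}).\tag{12}$$

*Step 4: the rate.* Let $T=k+m$ and $i=(r,x)\in V$. Expanding the matrix product writes $Z_i^V(T)$ as a sum over walks of length $T$ from $i$. By Step 2, each node in layer $r+k+1$ can be reached within $V$ in $k+1$ steps. Use that layer as the starting layer in Step 3. Bounding the first $k$ likelihood ratios below by $1/B$ gives
$$Z_i^V(T)\ge B^{-k}\Delta^{-(k+m)}\sum_{\omega\text{ allowed}}\exp\sum_{s=1}^m\ell_s(\omega).$$
In particular, $\log Z_i^V(T)\ge-O(m)$ always.

A good word has $\sum_s\ell_s(\omega)\ge m\bar\mu-O(k)$. By (10), every word then satisfies
$$\exp\sum_s\ell_s(\omega)\ge Y_\omega\,e^{mR_\Delta-O(k)}.$$
Thus $Z_i^V(T)\ge Ye^{mR_\Delta-O(k)}$. With (12), we obtain
$$\mathbb E\log Z_i^V(T)\ge mR_\Delta-O(k)-O(m^3N^{-1/2})=mR_\Delta-O(k).$$
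Lemma 4 now gives $\rho\ge R_\Delta-O(k/m)=R_\Delta-O(k^{-2})$ for every pair.

The network has $M(M-1)m\Delta^k$ nodes. The largest $k$ for which this is at most $n$ is of order $\log n$, which completes the proof. ∎

## IV. Examples

In this section all nodes have the same local model. The rate (1) and the guarantee of [6] then both equal the KL divergence $D$ of a single node.

The function $h(\beta)=\beta\kappa'(\beta)-\kappa(\beta)$ is increasing, so (4) has two regimes:

- If $h(1)\le\log\Delta$, then $R_\Delta=D_2$, and a larger degree brings no further gain.
- If $h(1)>\log\Delta$, the minimizer solves $h(\beta)=\log\Delta$. Then $R_\Delta<D_2$, and the best gap on at most $n$ nodes is of order $1/\log^2n$.

Here $h(1)$ is the KL divergence of the density proportional to $f(\cdot;\theta^*)^2/f(\cdot;\theta)$ from $f(\cdot;\theta^*)$.

### A. The size of the improvement

Take $f(\cdot;\theta^*)=\mathsf{Ber}(3/4)$ and $f(\cdot;\theta)=\mathsf{Ber}(1/3)$, as in the examples of [1]. Then $D\approx0.363$ and $h(1)\approx0.139<\log2$. For every $\Delta\ge2$, the optimal rate is $\log(57/32)\approx0.577$.

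For $\mathsf{Ber}(\frac12+\epsilon)$ against $\mathsf{Ber}(\frac12-\epsilon)$, we have $D\sim8\epsilon^2$ and $D_2\sim16\epsilon^2$ as $\epsilon\to0$, while $h(1)\to0$. The best possible improvement on [1] is therefore a factor $2+o(1)$.

For $\mathsf{Ber}(p)$ against $\mathsf{Ber}(p^2)$ with $p\le0.01$, the improvement is much larger:
$$D\le p\log\frac1p,\qquad R_2\ge\frac{\log2}{\log(1/p)}.$$
To check the second bound, note that the objective in (4) is at least $\kappa(\beta)+(1-\beta)\log2$, where
$$\kappa(\beta)=\log\big(p^{1-\beta}+(1-p)(1+p)^{-\beta}\big)\ge0.$$
If $1-\beta\ge1/\log(1/p)$, the second term suffices. Otherwise $\kappa(\beta)\ge\log(e^{-1}+0.98)>\log2/\log100$. Hence $R_2/D\to\infty$ as $p\to0$. This example is in the second regime, since $h(1)\ge\frac12\log(1/p)-\log2>\log2$.

### B. Pairwise gossip suffices for identical nodes

With one local model, the layers and redirected links are unnecessary. Steps 3 and 4 apply directly to the de Bruijn network in which $x_1\dots x_k$ listens to the nodes $x_2\dots x_ka$, with every word allowed. This network does not depend on the model.

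For $\Delta=2$, rotate the digits of all node labels by one position at each time. The network becomes a gossip schedule on the hypercube $\{0,1\}^k$: the coordinates take turns, and each node pools its own posterior with that of its neighbor across the current coordinate. For identical nodes the relabeling does not change the law of the dynamics. The schedule therefore has rate at least $R_2-O(1/k^2)$.

It is also reliable. Its matrices are doubly stochastic and any $k$ consecutive ones multiply to the uniform matrix, so the proof of Lemma 3 applies with $\mathbf v$ uniform.

## V. Discussion and Future Work

We found the best rate available from an exact Bayesian step followed by a reliable monotone homogeneous pooling step, when the network can be chosen subject to a degree bound. The failure of faster rules is severe. In the model built in Lemma 2, every node would learn the truth alone, yet with positive probability the whole network converges to the false hypothesis.

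Our rate is the decay exponent of beliefs, as in [1]. It is not the exponent of the error probability at a fixed time, a distinction stressed in [9]. For harmonic pooling, (8) gives the rate a sequential meaning. A node that stops when some belief reaches $1-\epsilon$ errs with probability at most $\epsilon M/v_i$. As $\epsilon\to0$, it almost surely stops within $(1+o(1))\log(1/\epsilon)/\min_{\theta\ne\theta^*}\rho(\theta^*,\theta)$ steps. The proof of (8) does not use independence across nodes, so the error guarantee survives arbitrary dependence between simultaneous observations.

Theorem 1 does not cover protocols that keep additional state, raise likelihoods to powers, or pool nonhomogeneously. Also, our degree counts a node's own posterior when it is used, and the fixed networks of Theorem 2 have no self-loops. Mixing in self-loops of weight $\epsilon$ lowers the rate by at most $-\log(1-\epsilon)$, since it multiplies $Z(t)$ by at least $(1-\epsilon)^t$. If every node must use its own posterior and may hear $\Delta$ others, the optimum thus lies between $R_\Delta$ and $R_{\Delta+1}$.

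Two questions remain open here. One is the true order of the finite-size gap when the minimum in (3) occurs only at $\alpha=2$. The other is the optimal reliable rate on a prescribed graph with prescribed local models.

## Appendix

**Lemma 5.** *Fix $\beta\in(0,1]$. There is $c_0>0$, depending only on $\mathcal F,\Delta,\beta$, such that every pooling rule of degree $\Delta$ on $n\ge2$ nodes with models from $\mathcal F$ satisfies*
$$\limsup_{t\to\infty}\frac1t\max_{\text{chains on }[1,t]}\sum_{r=1}^t\beta\ell_{j_r}(r)\le\kappa(\beta)+\log\Delta-\frac{c_0}{\log^2n}\quad a.s.$$

*Proof.* Put $\zeta_j(r)=\beta\ell_j(r)-\kappa(\beta)-\log\Delta$, so that $\mathbb Ee^{\zeta_j(r)}\le1/\Delta$. The *score* of a chain is the sum of $\zeta$ along it. For large constants $A$ and $w_0$, let
$$w=\max\{w_0,2\log n\},\qquad d=\lceil Aw^2\rceil,\qquad m=d\lceil3w\rceil.$$

First we show that the score $S$ of any fixed chain on $d$ consecutive times satisfies
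$$\mathbb E\big[e^S\mathbf 1\{|S|\le3w\}\big]\le\tfrac12\Delta^{-d}.\tag{13}$$
If at least half of its terms have $\ell=0$, then $\mathbb Ee^S\le\Delta^{-d}e^{-\kappa(\beta)d/2}$, which suffices. Otherwise, under the tilted laws, $S$ is a sum of independent bounded terms whose variance is at least a constant times $d$. By the Berry–Esseen theorem, the tilted probability of $|S|\le3w$ is $O(w/\sqrt d)$. This is at most $1/2$ for large $A$. Multiplying by $\mathbb Ee^S\le\Delta^{-d}$ proves (13).

Now fix a window of $m$ consecutive times. On each subinterval, the expected sum of $e^{\text{score}}$ over all chains is at most $n$. Outside an event of probability at most $nm^2e^{-w}$, every chain on every subinterval therefore has score less than $w$.

Suppose this holds and some chain on the whole window has score at least $-w$. Subtracting a prefix and a suffix shows that each segment of this chain has score in $[-3w,w]$. Split the window into $\lceil3w\rceil$ segments of length $d$. By (13) and independence over time, a fixed chain has total score at least $-w$, with all these segment scores in $[-3w,3w]$, with probability at most $e^w\Delta^{-m}2^{-3w}$.

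The largest score $S_{\max}$ on the window thus satisfies
$$P(S_{\max}\ge-w)\le nm^2e^{-w}+ne^w2^{-3w}\le2m^2e^{-w/2}.$$
Since $|S_{\max}|=O(m)$ and $m=O(w^3)$, a large enough $w_0$ gives $\mathbb ES_{\max}\le-w/2$.

The maxima on disjoint windows are independent and uniformly bounded. By the strong law, the largest score on $[1,t]$ is almost surely at most $-tw/(2m)+o(t)$. Finally, $w/(2m)\ge c_0/\log^2n$ for a suitable $c_0>0$. ∎

**Lemma 6.** *Let $\zeta_1,\dots,\zeta_m$ be independent and centered, with $|\zeta_s|\le b$ and $\operatorname{Var}\zeta_s\ge\sigma^2>0$. There are $c_1,w_1$, depending only on $b$ and $\sigma$, such that for $w\ge w_1$,*
$$P\Big(\max_{s\le m}|\zeta_1+\dots+\zeta_s|\le w\Big)\ge\exp\big(-c_1(1+m/w^2)\big).$$

*Proof.* Split the sequence into groups of length $d=\lfloor w^2/(48b^2)\rfloor$, completing the last group with independent copies of $\zeta_1$. By Kolmogorov's inequality, the partial sums within a group leave $[-w/2,w/2]$ with probability at most $1/12$. For large $w$, the Berry–Esseen theorem shows that the group's total has either prescribed sign with probability at least $1/3$.

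So, given the past, with probability at least $1/4$ the group's partial sums stay in $[-w/2,w/2]$ and its total has sign opposite to the current position (either sign, if that position is zero). If this happens for every group, the walk ends each group in $[-w/2,w/2]$ and never leaves $[-w,w]$. This has probability at least $4^{-\lceil m/d\rceil}$. ∎
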